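# A Note on Maximum and Average Conductance

Claude

*Autonomous unpublished manuscript*

**Abstract**

A clustering of a graph into $k$ clusters can be judged by its largest conductance or by its average conductance. In their analysis of spectral clustering, Kolev and Mehlhorn (ESA, 2016) use both: they minimize the average over those partitions that minimize the maximum. We ask how much the one objective costs the other.

For partitions of the vertex set, the conflict is as bad as it can be. Keeping the maximum within a factor $\alpha\in[1,k]$ of optimal costs a factor $\Theta(k/\alpha)$ in the average in the worst case, even under an arbitrarily strong gap assumption.

For disjoint sets that need not cover the graph, the conflict disappears. Every connected weighted graph has $k$ disjoint sets whose conductances are within a factor $28$ of optimal in every symmetric norm at once. Keeping the maximum within a factor $1+\varepsilon\le 2$ costs $\Theta(\min\{k,1/\varepsilon\})$ in the average in the worst case. With a larger absolute constant, the sets for all $k$ can be drawn from one laminar collection. As a consequence, the optimal $k$-way normalized cut equals the sum of the first $k$ conductance constants up to a factor of $56$.

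## 1 Introduction

Let $G=(V,E,w)$ be a connected undirected graph on $n\ge2$ vertices, with positive edge weights $w$ and positive vertex weights $\mu$. The standard choice is $\mu(v)=\deg(v)$. For disjoint sets $A,B$, let $w(A,B)$ be the weight of the edges between them. The conductance of a nonempty set $S$ is $\phi(S)\triangleq\partial S/\mu(S)$, where $\partial S\triangleq w(S,\overline S)$.

A *$k$-family* is a collection $\mathcal S$ of $k$ disjoint nonempty subsets of $V$. We write
$$\Phi(\mathcal S)\triangleq\max_{S\in\mathcal S}\phi(S)\qquad\text{and}\qquad\Sigma(\mathcal S)\triangleq\sum_{S\in\mathcal S}\phi(S).$$
Let $\rho(k)$ and $\sigma(k)$ be the minima of $\Phi$ and $\Sigma$ over all $k$-families. Let $\widehat\rho(k)$ and $\widehat\sigma(k)$ be the minima over all $k$-way partitions of $V$. Thus $\rho(k)$ is the order $k$ conductance constant, $\widehat\rho(k)$ is the order $k$ partition constant, and $\widehat\sigma(k)$ is the optimal $k$-way normalized cut. We have $0=\rho(1)<\rho(2)\le\dots\le\rho(n)$.

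For $\mu=\deg$, the constant $\rho(k)$ is tied to the $k$-th smallest eigenvalue of the normalized Laplacian by
$$\lambda_k/2\le\rho(k)\le O\big(\sqrt{\lambda_k\log(k+1)}\big).\tag{1}$$
Lee et al. [8] proved this with a factor $k^2$ in place of $\sqrt{\log(k+1)}$. The stated form is due to Li [9, Theorem 1.1]. Daneshgar and Javadi compared families with partitions (see also [12]).

▶ **Theorem 1.1** ([2, Theorem 1]). For $3\le k\le n$ it holds that $\rho(k)\le\widehat\rho(k)\le(k-1)\rho(k)$ and $\sigma(k)\le\widehat\sigma(k)\le2\sigma(k)$.

To pass between the maximum and the sum, they use $\rho(k)\le\sigma(k)\le k\rho(k)$, which leaves a factor of $k$ undetermined.

This factor matters for spectral clustering. Peng et al. [13] assume that $\Upsilon=\lambda_{k+1}/\widehat\rho(k)$ is large. Kolev and Mehlhorn [5] need only that $\Psi=\lambda_{k+1}/\widehat\rho_{\rm avr}(k)$ is large, where
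$$\widehat\rho_{\rm avr}(k)\triangleq\min\{\Sigma(\mathcal P)/k:\ \mathcal P\text{ is a $k$-way partition with }\Phi(\mathcal P)=\widehat\rho(k)\}.$$
Their definition gives the maximum priority over the average. It prompts a question that, to our knowledge, has not been studied: *does one have to choose between the two?*

### Our Results

We show that one has to choose for partitions, but not for families. For families, a single solution serves all symmetric norms.

Order a $k$-family so that $\phi(S_1)\le\dots\le\phi(S_k)$, and let $\phi(\mathcal S)\in\mathbb R^k$ be the vector of these values. The first $j$ sets form a $j$-family, so
$$\phi(S_j)\ge\rho(j)\qquad\text{for all }j\in[1:k].\tag{2}$$
We call the family *$C$-graded* if
$$\phi(S_j)\le C\cdot\rho\big(\lceil (j+k)/2\rceil\big)\qquad\text{for all }j\in[1:k].\tag{3}$$
Equivalently, for every $i\in[1:k]$, at most $2(k-i)$ members have conductance larger than $C\rho(i)$. A collection of sets is *laminar* if any two of its members are disjoint or nested.

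▶ **Theorem 1.2** (Main Theorem). Let $G$ be a connected graph with positive edge and vertex weights.

**(a)** (Existence of a Graded Family) For every $k\in[1:n]$ there is a $14$-graded $k$-family.

**(b)** (A Nearly Optimal Maximum) For every $k\in[1:n]$ and $\varepsilon\in(0,1]$ there is a $(112/\varepsilon)$-graded $k$-family $\mathcal S$ with $\Phi(\mathcal S)\le(1+\varepsilon)\rho(k)$.

**(c)** (One Collection for All $k$) There is a laminar collection of subsets of $V$ that contains a $500$-graded $k$-family for every $k\in[1:n]$.

**(d)** (An Efficient Reduction) Suppose that the input is rational and that for every $j$ we are given a $j$-family with $\Phi\le\alpha\rho(j)$. Then the objects in (a)–(c) can be computed in polynomial time, with $\alpha\rho$ in place of $\rho$ in the guarantees.

A norm on $\mathbb R^k$ is *symmetric* if it is invariant under permutations and sign changes of the coordinates.

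▶ **Corollary 1.3.** Let $\vec\rho=(\rho(1),\dots,\rho(k))$ and $R_k=\sum_{j\le k}\rho(j)$.

1. For every symmetric norm, all $k$-families satisfy $\|\phi(\mathcal S)\|\ge\|\vec\rho\|$, and all $C$-graded $k$-families satisfy $\|\phi(\mathcal S)\|\le2C\|\vec\rho\|$. In particular, one family is within a factor $28$ of optimal for all symmetric norms.
2. It holds that
$$R_k\le\sigma(k)\le28R_k,\qquad R_k\le\widehat\sigma(k)\le56R_k,\qquad R_k/k\le\widehat\rho_{\rm avr}(k)\le\widehat\rho(k)\le28R_k.$$
3. For every $\delta\in(0,1)$, some $(14/\delta)$-graded $k$-family covers a volume of at least $(1-\delta)\mu(V)$.
4. If $\mu=\deg$, then one $k$-family satisfies, for every symmetric norm,
$$\tfrac12\big\|(\lambda_j)_{j\le k}\big\|\le\|\phi(\mathcal S)\|\le O(1)\cdot\big\|\big(\sqrt{\lambda_j\log(j+1)}\big)_{j\le k}\big\|.$$

Item 2 is an analogue for conductance of Ky Fan's principle, by which the least total Rayleigh quotient of $k$ orthogonal vectors is the sum of the first $k$ min-max values. Up to a constant, it also replaces the bound $(k-1)\rho(k)$ of Theorem 1.1 by $\rho(2)+\dots+\rho(k)$.

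The next theorem shows that the dependence on $\varepsilon$, the count $2(k-i)$ and the use of families are all necessary.

▶ **Theorem 1.4** (Lower Bounds). Let $k\ge3$. Each of the following holds for some connected simple unweighted graph with $\mu=\deg$, which depends on the stated parameters.

**(a)** Given $\varepsilon\in(0,1]$, every $k$-family with $\Phi\le(1+\varepsilon)\rho(k)$ has $\Sigma\ge\frac1{10}\min\{k,1/\varepsilon\}\cdot\sigma(k)$.

**(b)** Given $C\ge1$ and $k/2\le i<k$, every $k$-family with $\Phi\le C\rho(k)$ has at least $2(k-i)$ members of conductance larger than $C\rho(i)$.

**(c)** Given $\beta\in[1:k]$ and $\Gamma>0$, we have $\Psi\ge\Upsilon\ge\Gamma$, and every $k$-way partition satisfies
$$\Phi\ge\frac{k}{10\beta}\cdot\widehat\rho(k)\qquad\text{or}\qquad\Sigma\ge\frac\beta5\cdot\widehat\sigma(k).$$

For $k\ge11$ and $\beta=\lfloor k/11\rfloor$, part (c) shows that $\widehat\rho_{\rm avr}(k)$ can exceed the least average conductance $\widehat\sigma(k)/k$ by a factor $\Omega(k)$.

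Part (c) is tight. Let $\alpha\in[1,k]$. If $\widehat\sigma(k)\le\alpha\widehat\rho(k)$, then a partition minimizing $\Sigma$ has $\Phi\le\alpha\widehat\rho(k)$. Otherwise, a partition minimizing $\Phi$ has $\Sigma\le k\widehat\rho(k)<(k/\alpha)\widehat\sigma(k)$. Similarly, a family minimizing $\Phi$ has $\Sigma\le k\sigma(k)$. Table 1 collects the resulting bounds.

**Table 1** Worst-case approximation factors. Families are compared with the best families, and partitions with the best partitions.

| | Factor for the maximum | Resulting factor for the average | Best common factor |
|---|---|---|---|
| Partitions | $\alpha\in[1,k]$ | $\Theta(k/\alpha)$ | $\Theta(\sqrt k)$ |
| Families | $1+\varepsilon\in(1,2]$ | $\Theta(\min\{k,1/\varepsilon\})$ | $\Theta(1)$ |

We do not claim that the absolute constants are optimal. A single edge shows that the factor $28$ in $\sigma(k)\le28R_k$ cannot be lowered below $2$.

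**Earlier work.** The closest precedent we know concerns the unnormalized cut function $\partial S$. There the so-called extreme sets form a laminar collection that contains optimal families, see Nagamochi and Kamidoi [11]. That argument shrinks sets freely, which conductance does not permit. Simultaneous guarantees for all norms are known for resource allocation [4] and correlation clustering [1].

We borrow three ideas. Geometrically growing scales are standard in hierarchical clustering [3]. Cores and inequality (4) below are used by Lau [7] and Li [9, Section 3] to prove higher order Cheeger inequalities. Routing the boundary of a set into its volume underlies flow-based cut improvement and trimming [6, 14, 15]. The graph in Theorem 1.4 (c) extends the star examples of [2, 10].

## 2 Highlights of Our Technical Contribution

### 2.1 Cores – Notation

A nonempty set $S$ is a *core* if none of its nonempty subsets has smaller conductance. Every nonempty set contains a core of no larger conductance, namely a subset of minimum conductance. A core $S$ satisfies
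$$w(T,\overline S)\le w(T,S\setminus T)+\phi(S)\mu(T)\qquad\text{for all }T\subseteq S,\tag{4}$$
because $\partial S-w(T,\overline S)+w(T,S\setminus T)=\partial(S\setminus T)\ge\phi(S)(\mu(S)-\mu(T))$.

A family $\mathcal T$ *respects* a family $\mathcal Q$ if every member of $\mathcal T$ is either contained in a member of $\mathcal Q$ or disjoint from all members of $\mathcal Q$.

### 2.2 Graded Families – Structural Results

All our constructions extend a graded family by sets of a larger conductance scale.

▶ **Lemma 2.1** (Extension). Let $a<k$ and let $\mathcal Q$ be a $C$-graded $a$-family. Let $\mathcal T$ be a $k$-family that respects $\mathcal Q$ and has $\Phi(\mathcal T)\le C\rho(a+1)$. Then $\mathcal Q\cup\mathcal T$ contains a $C$-graded $k$-family.

**Proof.** Start from $\mathcal Q$ and apply steps of three kinds.

1. Add an unused member of $\mathcal T$ that is disjoint from all members of $\mathcal Q$.
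2. Replace a member of $\mathcal Q$ that contains at least two members of $\mathcal T$ by two of them.
3. Add an unused member of $\mathcal T$ that lies in a replaced member of $\mathcal Q$.

Each step keeps the sets disjoint, increases their number by one, and inserts at most two members of $\mathcal T$. When no step applies, there are at least $|\mathcal T|=k$ sets. Hence we can stop after exactly $k-a$ steps, with a $k$-family.

For $i\le a$, at most $2(a-i)+2(k-a)=2(k-i)$ of its members have conductance above $C\rho(i)$. For $i>a$ none does, since $\Phi(\mathcal Q)\le C\rho(a)$ and $\Phi(\mathcal T)\le C\rho(a+1)$. ◀

**Proof of Corollary 1.3, assuming Theorem 1.2 (a).** Symmetric norms are monotone on nonnegative vectors, so (2) gives the lower bound in item 1. The map $j\mapsto\lceil(j+k)/2\rceil$ is injective on the even indices and on the odd indices. Hence the vector $(\rho(\lceil(j+k)/2\rceil))_{j\le k}$ is a sum of two vectors of norm at most $\|\vec\rho\|$. With (3), this proves item 1. Item 4 follows from item 1 and (1).

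Now let $\mathcal S$ be $14$-graded, so that $\Sigma(\mathcal S)\le28R_k$, and let $Y$ be the set of uncovered vertices. Add $Y$ to a member $S^*$ of largest volume. The new block is the complement of the union of the other members. Therefore
$$\phi(S^*\cup Y)\le\sum_{S\ne S^*}\frac{\partial S}{\mu(S^*)}\le\Sigma(\mathcal S).$$
This partition has $\Phi\le28R_k$ and $\Sigma\le56R_k$. Together with (2), this proves item 2.

For item 3 we may assume $\mu(Y)>\delta\mu(V)$. This time add $Y$ to $S_k$. The new block has boundary at most $\sum_{j<k}\partial S_j\le14\rho(k)\mu(V)$, so its conductance is at most $14\rho(k)/\delta$. Thus (3) holds with $C=14/\delta$ in the original order. Its right side is nondecreasing in $j$, so it also holds after sorting. ◀

### 2.3 Uncrossing

By Lemma 2.1, our task is to make an optimal family respect a family of lower conductance. For part (a) we shrink the new sets. For part (b) we also let the old sets give way.

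For part (c), the new sets must respect the families of *all* earlier scales. Applying (4) to each of them would charge the boundary of a new set once per scale. Our main technical result removes this dependence on the number of scales.

▶ **Theorem 2.2** (Uncrossing). Let $\theta_1,\dots,\theta_L>0$ satisfy $\theta_s\ge20\theta_{s-1}$ for $s\geq 2$, and let $\mathcal P_s$ be families with $\Phi(\mathcal P_s)\le\theta_s$. Then every member of every $\mathcal P_s$ can be replaced by a nonempty subset so that the resulting families $\mathcal T_s$ satisfy $\Phi(\mathcal T_s)<25\theta_s$, and $\mathcal T_s$ respects $\mathcal T_r$ for all $r<s$.

The proof, in Section 4, routes the boundaries of all sets chosen so far by one flow of congestion $2$. Before adding a set, we reroute this flow to obtain a region of congestion $1$. The new set is chosen inside that region, and its own boundary uses the free capacity.

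## 3 The Proof of Parts (a) and (b) of Theorem 1.2

### 3.1 Proof of Part (a)

▶ **Lemma 3.1.** Let $\mathcal Q$ be a family of cores with $\Phi(\mathcal Q)\le\frac72\theta$, and let $\phi(P)\le\theta$. Then one of the sets $P\cap Q$ with $Q\in\mathcal Q$, or the set $P_0=P\setminus\bigcup\mathcal Q$, is nonempty and has conductance at most $7\theta$.

**Proof.** Let $m=\mu(P\setminus P_0)$ and $x=\sum_Qw(P\cap Q,Q\setminus P)$. Then $x+w(P_0,\overline P)\le\partial P\le\theta\mu(P)$. By (4),
$$\sum_Qw(P\cap Q,\overline Q)\le x+\tfrac72\theta m.$$
If $m\ge\frac47\mu(P)$, then
$$\sum_Q\partial(P\cap Q)\le2x+\tfrac72\theta m\le2\theta\mu(P)+\tfrac72\theta m\le7\theta m,$$
so some nonempty $P\cap Q$ has conductance at most $7\theta$. Otherwise $\mu(P_0)>\frac37\mu(P)$, and
$$\partial P_0\le w(P_0,\overline P)+x+\tfrac72\theta m\le3\theta\mu(P)\le7\theta\mu(P_0).\qquad◀$$

For $s\ge0$ let $\theta_s=2^{s-1}\rho(2)$ and $k_s=\max\{k:\rho(k)\le\theta_s\}$. We show by induction on $s$ that for every $k\le k_s$ there is a $14$-graded $k$-family with $\Phi\le7\theta_s$. Since $k_s=n$ for large $s$, this proves part (a).

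We have $k_0=1$, and $\{V\}$ settles this case. For the induction step it suffices to treat $k_{s-1}<k\le k_s$. Let $a=k_{s-1}$, and take a $14$-graded $a$-family $\mathcal Q$ with $\Phi(\mathcal Q)\le7\theta_{s-1}=\frac72\theta_s$. We may assume that its members are cores, since passing to cores preserves both properties.

Apply Lemma 3.1 with $\theta=\theta_s$ to each member of a $k$-family attaining $\rho(k)$. We obtain a $k$-family $\mathcal T$ that respects $\mathcal Q$ and satisfies
$$\Phi(\mathcal T)\le7\theta_s=14\theta_{s-1}<14\rho(a+1).$$
Lemma 2.1 completes the induction. ◀

### 3.2 Proof of Part (b)

The case $k=1$ is trivial. Let $k\ge2$ and $\theta=\rho(k)$, and let $\mathcal P$ be a $k$-family of cores with $\Phi(\mathcal P)\le\theta$. Let $a$ be the largest index with $\rho(a)\le\varepsilon\theta/56$, so that $1\le a<k$. By part (a) there is a $14$-graded $a$-family $\mathcal Q$. It satisfies $\Phi(\mathcal Q)\le\varepsilon\theta/4$.

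Call $P\in\mathcal P$ *local* if some nonempty intersection $P\cap Q$ with $Q\in\mathcal Q$ has conductance at most $(1+\varepsilon)\theta$. Form $\mathcal T$ by replacing every local set by one such intersection and keeping the other sets. For $Q\in\mathcal Q$, let $Q'$ be $Q$ minus the union of the nonlocal sets. We show that $Q'$ is not much worse than $Q$.

Fix $Q$, and let $T=P\cap Q$ be nonempty with $P$ nonlocal. Since $P\setminus T\subseteq\overline Q$, inequality (4) for the core $P$ gives
$$w(T,\overline P)\le w(T,\overline Q)+\theta\mu(T).\tag{5}$$
Hence
$$(1+\varepsilon)\theta\mu(T)<\partial T=w(T,P\setminus T)+w(T,\overline P)\le2w(T,\overline Q)+\theta\mu(T).$$
The sets $T$ of this form are disjoint subsets of $Q$. Summing over them yields
$$\theta\sum_T\mu(T)\le\frac2\varepsilon\,\partial Q.\tag{6}$$
As $\phi(Q)\le\varepsilon\theta/4$, it follows that $\mu(Q')\ge\mu(Q)/2$. Moreover, $Q'$ is disjoint from every nonlocal set, so (5) and (6) give
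$$\partial Q'=\partial Q+\sum_T\big(w(T,Q')-w(T,\overline Q)\big)\le\partial Q+\theta\sum_T\mu(T)\le\Big(1+\frac2\varepsilon\Big)\partial Q.$$
Therefore $\phi(Q')\le(2+4/\varepsilon)\phi(Q)$, which is at most $6\phi(Q)/\varepsilon$ and also at most $(1+\varepsilon)\theta$.

So $\mathcal Q'=\{Q':Q\in\mathcal Q\}$ is an $(84/\varepsilon)$-graded $a$-family. The family $\mathcal T$ respects it: a nonlocal set avoids every $Q'$, and for a local set $P$ we have $P\cap Q\subseteq Q'$. Finally,
$$\Phi(\mathcal T)\le2\theta<(112/\varepsilon)\rho(a+1).$$
By Lemma 2.1, $\mathcal Q'\cup\mathcal T$ contains a $(112/\varepsilon)$-graded $k$-family. All its members have conductance at most $(1+\varepsilon)\theta$. ◀

## 4 Sets of Low Conductance Can Be Uncrossed

In Subsection 4.1 we prove Theorem 2.2. In Subsection 4.2 we derive the remaining parts of Theorem 1.2.

A *flow* assigns numbers $f(u,v)=-f(v,u)$ to the edges. Its divergence is $\operatorname{div}f(u)=\sum_vf(u,v)$. It has *congestion $c$* if $|f(u,v)|\le c\,w(u,v)$ on every edge. We use the max-flow min-cut theorem in the following form. For $d:V\to\mathbb R$ and $d(T)=\sum_{v\in T}d(v)$,
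$$\text{some flow of congestion $c$ has }\operatorname{div}f\ge d\iff d(T)\le c\,\partial T\ \text{ for all }T\subseteq V.\tag{7}$$

For a set $S$, let $b_S(v)=w(\{v\},\overline S)$ if $v\in S$, and $b_S(v)=0$ otherwise. If $S$ is a core, then (4) allows us to apply (7) in $G[S]$. We obtain a flow $g_S$ of congestion $1$, supported on $G[S]$, with
$$\operatorname{div}g_S\ge b_S-\phi(S)\mu\quad\text{on }S.\tag{8}$$

### 4.1 Proof of Theorem 2.2

▶ **Lemma 4.1** (Rerouting). Let $b:V\to\mathbb R_{\ge0}$, $t>0$ and $U\subseteq V$ satisfy
$$b(U)+2\,\partial U<t\mu(U).\tag{9}$$
Let $f$ be a flow of congestion $2$ with $\operatorname{div}f\ge b-t\mu$ on $U$. Then there are a nonempty set $S\subseteq U$ with $\phi(S)<t$ and a flow $f'$ of congestion $2$ such that $f'=f$ on all edges outside $G[U]$ and
$$\operatorname{div}f'\ge b+b_S-2t\mu\quad\text{on }U.$$

We first deduce Theorem 2.2 from the lemma.

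**Proof of Theorem 2.2.** We construct $\mathcal T_1,\mathcal T_2,\dots$ in order. Let $b^{(s)}=\sum_{r\le s}\sum_{S\in\mathcal T_r}b_S$, with $b^{(0)}=0$. We maintain the invariant
$$b^{(s)}(T)\le2\,\partial T+50\theta_s\mu(T)\qquad\text{for all }T\subseteq V.\tag{10}$$
Consider step $s$, and write $\theta=\theta_s$ and $b=b^{(s-1)}$. By the invariant, or trivially if $s=1$,
$$b(T)\le2\,\partial T+\tfrac52\theta\mu(T)\qquad\text{for all }T\subseteq V.\tag{11}$$

Divide each $P\in\mathcal P_s$ into *pieces*, placing two vertices in the same piece if no member of $\mathcal T_1,\dots,\mathcal T_{s-1}$ separates them. An edge between two pieces of $P$ leaves one of these members. It therefore contributes its weight to $b$ at one of its endpoints, and both endpoints lie in $P$. So such edges have total weight at most $b(P)$, and the pieces $U$ of $P$ satisfy $\sum_U\partial U\le\partial P+2b(P)$. By (11),
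$$\sum_U\big(b(U)+2\,\partial U\big)\le5b(P)+2\,\partial P\le12\,\partial P+\tfrac{25}2\theta\mu(P)<25\theta\mu(P).$$
Hence some piece $U_P$ satisfies (9) with $t=25\theta$.

By (7) and (11), there is a flow of congestion $2$ whose divergence is at least $b-t\mu$ everywhere. Apply Lemma 4.1 to the sets $U_P$ one after another. This is possible because they are disjoint, and each application changes the divergence only inside its own set.

Let $\mathcal T_s$ consist of the resulting sets. Each has conductance less than $25\theta$ and lies within a piece, so $\mathcal T_s$ respects all earlier families. The final flow has congestion $2$ and divergence at least $b^{(s)}-50\theta\mu$ everywhere. By (7), this establishes (10). ◀

**Proof of Lemma 4.1.** Consider the flows $h$ of congestion $2$ that agree with $f$ outside $G[U]$ and satisfy $\operatorname{div}h\ge b-t\mu$ on $U$. They form a compact set containing $f$. Choose one that minimizes the *overload*
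$$\sum_{\{u,v\}\in E(G[U])}\max\{|h(u,v)|-w(u,v),\,0\}.$$
Call a vertex $v\in U$ *slack* if $\operatorname{div}h(v)>b(v)-t\mu(v)$. Call an arc $(u,v)$ of $G[U]$ *open* if $h(u,v)<w(u,v)$. Let $Y$ be the set of vertices of $U$ from which a slack vertex can be reached along zero or more open arcs, and let $X=U\setminus Y$.

*The flow $h$ has congestion $1$ on $G[Y]$.* Suppose that $u,v\in Y$ and $h(u,v)>w(u,v)$. Take a simple path of open arcs from $u$ to a slack vertex $z$. It does not use $(u,v)$, which is not open. It does not use $(v,u)$, since it is simple and starts at $u$.

Decrease $h(u,v)$ by a small $\delta>0$, and increase $h$ by $\delta$ along the path. This adds $\delta$ to the divergence at $v$, subtracts $\delta$ at $z$, and changes no other divergence. On an arc of the path, the value starts in $[-2w,w)$ and stays in that interval, so its overload does not increase. On $\{u,v\}$ the overload decreases. For small $\delta$ all constraints still hold, which contradicts the choice of $h$.

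*The set $Y$ is nonempty and $\phi(Y)<t$.* No vertex of $X$ is slack, and no arc from $X$ to $Y$ is open. Hence
$$b(X)-t\mu(X)=\sum_{v\in X}\operatorname{div}h(v)\ge w(X,Y)-2w(X,\overline U).$$
Together with $b\ge0$ and (9), this gives
$$\partial Y=w(X,Y)+w(Y,\overline U)\le b(U)+2\,\partial U-t\mu(X)<t\mu(Y).$$
The strict inequality excludes $Y=\emptyset$.

Finally, let $S\subseteq Y$ be a core with $\phi(S)<t$, and put $f'=h+g_S$. On $G[S]$ both summands have congestion $1$, and elsewhere $g_S=0$. So $f'$ has congestion $2$. The bound on its divergence follows from (8). ◀

### 4.2 Proof of Parts (c) and (d) of Theorem 1.2

**Part (c).** For $s\ge0$ let $\theta_s=20^{s-1}\rho(2)$ and $k_s=\max\{k:\rho(k)\le\theta_s\}$. Let $L$ be the first index with $k_L=n$. For $s\in[1:L]$, let $\mathcal P_s$ be a $k_s$-family attaining $\rho(k_s)$, and let $\mathcal T_s$ be given by Theorem 2.2. The collections $\mathcal H_s=\{V\}\cup\mathcal T_1\cup\dots\cup\mathcal T_s$ are laminar.

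We claim that $\mathcal H_s$ contains a $500$-graded $k$-family for every $k\le k_s$. This is clear for $s=0$, as $k_0=1$. Let $a=k_{s-1}<k\le k_s$, and let $\mathcal Q\subseteq\mathcal H_{s-1}$ be a $500$-graded $a$-family. Any $k$ members of $\mathcal T_s$ respect $\mathcal Q$, and their conductances are less than
$$25\theta_s=500\theta_{s-1}<500\rho(a+1).$$
Lemma 2.1 proves the claim, and $\mathcal H_L$ is the desired collection.

**Part (d).** The proofs of (a)–(c) use only two properties of $\rho$. It is nondecreasing with $\rho(1)=0<\rho(2)$, and for each $j$ a $j$-family with $\Phi\le\rho(j)$ is available. Let $r(j)$ be the least value of $\Phi$ among the given families with at least $j$ members. Then $r$ has both properties and $r\le\alpha\rho$, so we run the constructions with $r$ in place of $\rho$.

There are $O(1+\log(r(n)/r(2)))$ scales, which is polynomial in the input size. A minimum conductance subset of a given set can be found by polynomially many minimum cut computations [6]. The flow $h$ in Lemma 4.1 is the solution of a linear program. At each scale we compute the initial flow afresh from (11), and the programs for different sets $U_P$ are independent. Thus all numbers have polynomial length. The remaining steps are elementary. ◀

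## 5 The Proof of Theorem 1.4

Each example starts from a fixed connected multigraph whose vertices are *heavy* or *light*, with no parallel edges between light vertices. We replace every heavy vertex by a clique on $N$ vertices and attach its edges to distinct vertices of that clique. The result is a simple graph. Let $M=N(N-1)$. All asymptotic notation in this section refers to $N\to\infty$, with the other parameters fixed.

Call a set *clean* if it consists of $c\ge1$ whole cliques and any number of light vertices. We identify it with the corresponding set in the multigraph. A clean set satisfies
$$(1-o(1))\frac{\partial S}{cM}\le\phi(S)\le\frac{\partial S}{cM}.\tag{12}$$
Every other nonempty set splits a clique or contains only light vertices, and so has conductance $\Omega(1/N)$. Hence, for large $N$, a family with $\Phi=O(1/M)$ has only clean members.

### 5.1 Proof of Part (a)

Let $q=k-1$ and $p=\lfloor1/\varepsilon\rfloor$, so that $\varepsilon\le1/p\le2\varepsilon$. Take heavy vertices $x_1,\dots,x_q,y_1,\dots,y_q$. Join $x_i$ to $y_i$ by $pq$ edges, and join $x_i$ to $x_j$ by three edges for all $i\ne j$. We measure conductance in units of $pq/M$.

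The family $\{x_1,\dots,x_q\},\{y_1\},\dots,\{y_q\}$ shows that $\rho(k)\le1$. The family $\{x_1\},\{y_1\},\{x_2,y_2\},\dots,\{x_q,y_q\}$ shows that
$$\sigma(k)\le2+\frac3p+(q-1)\frac3{2p}\le2+3k\varepsilon\le5\max\{1,k\varepsilon\}.$$

Consider a $k$-family with $\Phi\le1+\varepsilon$. Its members are clean. Call the pair $\{x_i,y_i\}$ *broken* if no member contains it, and let $u$ be the number of broken pairs. At most $q-u$ members contain a pair, so at least $u+1$ members contain none. These members use only vertices of broken pairs, and each has conductance at least $1-o(1)$.

At most $u$ of them contain a vertex $y_i$. Hence one of them consists of $t\le u$ vertices $x_i$. By (12),
$$(1-o(1))\Big(1+\frac3p\Big(1-\frac tq\Big)\Big)\le1+\varepsilon\le1+\frac1p.$$
For large $N$ this forces $u\ge t\ge q/2$. Therefore $\Sigma\ge(1-o(1))(q/2+1)\ge k/2$, and the claim follows from the bound on $\sigma(k)$. ◀

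### 5.2 Proof of Part (b)

Take a path on $k$ heavy vertices. Give $k-i$ vertex-disjoint edges an integer multiplicity $\ell>2C$, and give the other $i-1$ edges multiplicity one. Cutting the latter edges shows that $\rho(i)\le2/M$.

Since $\rho(k)=O(1/M)$, a $k$-family with $\Phi\le C\rho(k)$ consists of the $k$ cliques. Of these, $2(k-i)$ have conductance at least $(1-o(1))\ell/M$, which exceeds $C\rho(i)$ for large $N$. ◀

### 5.3 Proof of Part (c)

Take $k$ heavy vertices and a complete graph on $r=\beta k$ light vertices. Join every light vertex to every heavy vertex by one edge.

In a $k$-way partition into clean sets, block $i$ contains one heavy vertex and some number $r_i$ of light vertices, where $\sum_ir_i=r$. Its boundary is
$$r_i(r-r_i)+r_i(k-1)+(r-r_i).$$
Choosing all $r_i=\beta$ shows that $\widehat\rho(k)\le3\beta r/M$. Choosing $r_1=r$ shows that $\widehat\sigma(k)\le2rk/M$.

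Now consider any $k$-way partition, with $N$ large. If some block is not clean, then $\Phi=\Omega(1/N)$ and the first alternative holds. If all blocks are clean and some $r_i\ge r/2$, then
$$\Phi\ge(1-o(1))\frac{r(k-1)}{2M}\ge(1-o(1))\frac{k-1}{6\beta}\,\widehat\rho(k)\ge\frac k{10\beta}\,\widehat\rho(k),$$
because $k\ge3$. In the remaining case all $r_i<r/2$, and
$$\Sigma\ge(1-o(1))\frac{r^2}{2M}\ge(1-o(1))\frac\beta4\,\widehat\sigma(k)\ge\frac\beta5\,\widehat\sigma(k).$$

It remains to verify the gap. Let $g:V\to\mathbb R$ sum to zero on each of the $k$ heavy cliques, and let $\mathcal E=\sum_{\{u,v\}\in E}(g(u)-g(v))^2$. The edges inside these cliques contribute $N\sum_vg(v)^2$ to $\mathcal E$, where $v$ ranges over their vertices. These vertices have degree at most $N$, so they contribute at most $\mathcal E$ to $\sum_v\deg(v)g(v)^2$.

For an edge from a light vertex $u$ to a vertex $v$ of a heavy clique, we have $g(u)^2\le2(g(u)-g(v))^2+2g(v)^2$. Each such $v$ lies on at most one of these edges. Summing over them gives $k\sum_{u\text{ light}}g(u)^2\le2\mathcal E$. Light vertices have degree at most $(\beta+1)k$, and therefore
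$$\sum_{v\in V}\deg(v)g(v)^2\le(2\beta+3)\,\mathcal E.$$
This holds on a subspace of codimension $k$, so $\lambda_{k+1}\ge1/(2\beta+3)$ by the Courant–Fischer theorem. Since $\widehat\rho_{\rm avr}(k)\le\widehat\rho(k)=O(1/M)$, we obtain $\Psi\ge\Upsilon\ge\Gamma$ for large $N$. ◀

## References

1. N. Cao, S. Li, and J. Ye. Simultaneously approximating all norms for massively parallel correlation clustering. ICALP, 2025.
2. A. Daneshgar and R. Javadi. On the complexity of isoperimetric problems on trees. *Discrete Applied Mathematics* 160, 2012. arXiv:1009.0706.
3. S. Dasgupta and P. M. Long. Performance guarantees for hierarchical clustering. *Journal of Computer and System Sciences* 70, 2005.
4. A. Goel and A. Meyerson. Simultaneous optimization via approximate majorization for concave profits or convex costs. *Algorithmica* 44, 2006.
5. P. Kolev and K. Mehlhorn. A note on spectral clustering. ESA, 2016.
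6. K. Lang and S. Rao. A flow-based method for improving the expansion or conductance of graph cuts. IPCO, 2004.
7. L. C. Lau. *Algorithmic Spectral Graph Theory*. Book manuscript, 2026, Section 7.7, as cited in [9].
8. J. R. Lee, S. Oveis Gharan, and L. Trevisan. Multiway spectral partitioning and higher-order Cheeger inequalities. *Journal of the ACM* 61, 2014.
9. Y. Li. A sharp higher-order Cheeger inequality. arXiv:2609.35369, 2026.
10. A. Louis, P. Raghavendra, P. Tetali, and S. Vempala. Many sparse cuts via higher eigenvalues. STOC, 2012.
11. H. Nagamochi and Y. Kamidoi. Minimum cost subpartitions in graphs. *Information Processing Letters* 102, 2007.
12. S. Oveis Gharan and L. Trevisan. Partitioning into expanders. SODA, 2014.
13. R. Peng, H. Sun, and L. Zanetti. Partitioning well-clustered graphs: Spectral clustering works! COLT, 2015.
14. T. Saranurak and D. Wang. Expander decomposition and pruning: Faster, stronger, and simpler. SODA, 2019.
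15. H. Sun, Y. Zhang, and Y. Zhou. Faster cluster decomposition with stronger bi-criteria guarantee. arXiv:2611.06008, 2026.
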